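# How Large Can an Entropy Rate Superpixel Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy rate segmentation uses a balancing term to keep superpixels similar in size. We determine, up to logarithmic factors, how much balance its greedy algorithm guarantees on 8-connected images. Let $s$ be the mean superpixel size and let $\lambda'\ge 1/\ln s$ be the user's balancing weight. In the worst case the largest superpixel has $\tilde\Theta(s^{3/2}+(s/\lambda')^2)$ pixels. At the recommended weight this is nearly the square of the mean, and 8-bit images attain it. A weight of $s^{1/4}$ lowers the exponent to $3/2$. No greedy rule that subtracts a monotone size penalty from the entropy rate gain can do better on images with unrestricted real intensities. The objective itself favors much better balance. For $\lambda'\ge1/5$, its optimal forests have no superpixel larger than $30s$, and a near-linear exchange procedure reaches this size bound without lowering the objective.

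## 1. Introduction

Liu, Tuzel, Ramalingam and Chellappa [9, 10] divide an image of $n$ pixels into $K$ superpixels by greedily growing a forest. Their method, entropy rate superpixel segmentation (ERS), maximizes the entropy rate of a random walk plus a multiple of a balancing term. The second term is meant to keep the superpixels close to the mean size $s=n/K$.

Their analysis gives a factor of $1/2$ for the objective value, which leaves three questions about the sizes:

- How large can a superpixel be at the recommended parameters?
- How much can be gained from a larger weight or a different balancing term?
- Does any remaining imbalance come from the objective or from the algorithm?

We answer all three, the first two up to logarithmic factors. The answers rest on two ways in which a cluster can outgrow the others. A thin spine can collect many teeth that the entropy rate keeps apart, and a stronger balancing term limits this. A thin frame can also collect many regions that have no other neighbor, and no monotone size penalty prevents this. Our upper bound shows that, for $\lambda'\ge 1/\ln s$, no image is substantially worse than these two.

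### 1.1. Related Work

The closest work is the conference paper [9] and its journal version [10]. Their guarantee comes from the theorem of Fisher, Nemhauser and Wolsey [6] on submodular maximization over a matroid. Calinescu et al. [4] obtain $1-1/e$ with a different algorithm. These factors concern only the objective value, and Section 3.2 explains why they do not control the sizes.

Stutz et al. [12] compare ERS with other methods experimentally. Peng et al. [11] select edges by entropy rate within Borůvka's algorithm, a schedule that our lower bounds do not cover. Size-dependent merging is also used by Zlateski and Seung [13], and Gagolewski [7] limits size inequality by cutting a spanning tree. Worst-case analyses of linkage methods [1, 5] bound the radius or diameter of clusters in a metric space. We know of no earlier nontrivial bound, upper or lower, on the worst-case size of an ERS superpixel.

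Two of our tools are classical. The last step of the upper bound is a ball-growing argument in the style of Awerbuch [2]. The exchange procedure uses Jordan's tree centroid [8], and moving cuts to balance a tree partition is an old idea; see Becker et al. [3].

### 1.2. Contribution

- We construct 8-bit images on which ERS, at its recommended parameters, returns a superpixel of size $\Omega(s^2/\log s)$.
- We construct real-valued images on which every monotone greedy rule returns a superpixel of size $\Omega(s^{3/2})$.
- We prove an upper bound for ERS that is tight up to logarithmic factors for every $\lambda'\ge1/\ln s$. It does not depend on the image size.
- We show that single-edge exchanges bring the largest size down to $30s$ when $\lambda'\ge 1/5$.

Section 2 fixes notation and Section 3 states the main theorem. Sections 4 and 5 present the lower and upper bounds. The proofs are in the appendices.

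## 2. Preliminaries

**Images:** An image is a real function $I$ on a rectangular grid of $n$ pixels. The grid is 8-connected, and distances and diameters refer to this graph. As in [9], the edge $uv$ has weight
$$w_{uv}=\exp\big(-\|u-v\|_2^2\,(I_u-I_v)^2/(2\sigma^2)\big),\qquad \sigma=5 .$$
Let $w_v$ be the total weight of the edges at $v$, and let $W=\sum_v w_v$. Logarithms are natural and arithmetic is exact.

**Objective:** For a forest $A$, the *clusters* are its $N_A$ components. The loop weight $c_v$ is the total weight of the edges at $v$ that are not in $A$. With $\varphi(x)=x\ln x$, the objective of [9] is $\mathcal F=\mathcal H+\lambda\mathcal B$, where
$$\mathcal H(A)=\frac1W\sum_v\Big(\varphi(w_v)-\varphi(c_v)-\sum_{e\in A,\,e\ni v}\varphi(w_e)\Big),\qquad 
\mathcal B(A)=\ln n-\frac1n\sum_{C}\varphi(|C|)-N_A .$$
The last sum runs over the clusters.

**Greedy algorithm:** An edge is *available* if it joins two different clusters. ERS starts from $A=\emptyset$ and repeatedly adds an available edge that increases $\mathcal F$ the most. It stops at $K$ clusters, which are the *superpixels*. All our results hold for every way of breaking ties.

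**Balancing weight:** Liu et al. set $\lambda=\beta K\lambda'$. Here $\beta$ is the largest initial one-edge increase of $\mathcal H$ divided by the largest initial one-edge increase of $\mathcal B$. They recommend $\lambda'=1/2$.

**Merge function:** For $x,y\ge0$ put
$$m(x,y)=\varphi(x+y)-\varphi(x)-\varphi(y)=\int_0^x\ln(1+y/z)\,dz .$$
This function is symmetric and nondecreasing in each argument. For $x,y>0$,
$$x\ln(1+y/x)\le m(x,y)\le x\big(1+\ln(1+y/x)\big),\tag{1}$$
$$\min(x,y)\le m(x,y)\le (x+y)\ln2,\tag{2}$$
$$m(x,y)-m(x,y')\ge x\ln\frac{x+y}{x+y'}\qquad(0<y'\le y).\tag{3}$$
Inequality (1) follows from $m(x,y)=x\ln(1+y/x)+y\ln(1+x/y)$. For (2), note that $m(x,x)=2x\ln 2$ and that $m(x,y)/(x+y)$ is a binary entropy. Inequality (3) follows from the integral, since $(z+y)/(z+y')$ is nonincreasing in $z$.

## 3. Problem Formulation

### 3.1. Merge Prices

Adding $e=uv$ to $A$ increases $W\mathcal H$ by the *gain*
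$$g_A(e)=m(w_e,c_u-w_e)+m(w_e,c_v-w_e).\tag{4}$$
The gain is nonnegative and does not increase as $A$ grows. By (1), if $w_u,w_v\le\kappa$, then
$$g_A(e)\le 2w_e\big(1+\ln(\kappa/w_e)\big).\tag{5}$$
The right side is increasing in $w_e$ on $(0,\kappa]$.

If $e$ joins clusters of sizes $x$ and $y$, it increases $\mathcal B$ by $1-m(x,y)/n$. For $\lambda>0$, ERS therefore selects an available edge of least *price*
$$\pi_A(e)=m(x,y)-\mu\,g_A(e),\qquad \mu=\frac{n}{\lambda W}.\tag{6}$$
Let $\gamma=\max_e g_\emptyset(e)$ and $T=\mu\gamma$. The image can lower a price by at most $T$. The rule $\lambda=\beta K\lambda'$ gives
$$T=\frac{s}{\lambda'}\Big(1-\frac{2\ln2}{n}\Big).\tag{7}$$

### 3.2. Worst-Case Size

The factor $1/2$ applies to $\mathcal F(A)-\mathcal F(\emptyset)$. For every forest with $K$ clusters, this quantity lies between
$$\lambda(n-K-\ln n)\quad\text{and}\quad\lambda(n-K)\Big(1+\frac1{\lambda'K}\Big),$$
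because $\gamma/W\le\lambda/(\lambda'K)$. On a $481\times321$ image with $K=100$ and $\lambda'=1/2$, every such forest thus achieves 98% of the optimum, however unbalanced it is. We must study the sizes directly.

Let $M(s,\lambda')$ be the supremum of the size of an ERS superpixel, over all images and all $K$ with $n=sK$.

**Theorem 1.** *There are absolute constants $c_1,c_2>0$ such that, for every integer $s\ge128$ and every $\lambda'\ge1/\ln s$,*
$$c_1\Big(s^{3/2}+\frac{s^2}{\lambda'^2\ln s}\Big)\;\le\; M(s,\lambda')\;\le\; c_2\Big(s^{3/2}+\frac{s^2}{\lambda'^2}\Big)\ln^5 s .$$

The lower bound follows from Theorems 2 and 3 below. When $s/\lambda'<2000$, its second term is bounded and Theorem 3 suffices. The upper bound follows from Theorem 4 and (7).

For fixed $\alpha\ge0$ we obtain
$$M(s,s^\alpha)=s^{\max(2-2\alpha,\;3/2)+o(1)}.$$
Raising the weight improves the exponent until $\lambda'=s^{1/4}$ and no further.

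## 4. Lower Bounds

### 4.1. Combs

A *comb* has $h$ rows and $2\ell+2$ columns, where $h\ge2$ is even and $\ell\ge2$. Its two middle columns form the *spine* and have intensity 10. Each side is cut into $h/2$ *teeth* of 2 rows and $\ell$ columns. From top to bottom, the teeth alternate between intensities 0 and 20.

```
 0  0  0 10 10  0  0  0          # # # # # # # #
 0  0  0 10 10  0  0  0          # # # . . . . .
20 20 20 10 10 20 20 20          # # # . . . . .
20 20 20 10 10 20 20 20          # # . . . . . .
```
*Figure 1. Left: a comb with $h=4$ and $\ell=3$. Right: the smallest cell of Section 4.2, with its wall (#) and window (.). Each symbol on the right is a $2\times2$ block of pixels.*

**Theorem 2.** *Let $s\ge128$ be an integer, $\lambda'\ge1/\ln s$ and $s/\lambda'\ge2000$. There is an 8-bit image with $n=sK$ on which ERS returns a superpixel of size $\Omega\big(s^2/(\lambda'^2\ln s)\big)$.*

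A tooth resembles the spine more than it resembles the adjacent teeth, and this is worth a constant fraction of $T$ in price. The balancing term charges only $O(\ell\log h)$ for attaching a tooth. So a spine of length about $T$ can collect about $T$ teeth, each of size about $T/\log T$. The proof is in Appendix A.

The effect occurs at ordinary image sizes. Take one comb of $4000\times3002$ pixels, with $K=50$ and $\lambda'=1/2$. Appendix A shows that ERS returns 49 superpixels of 3,000 pixels and one of 11,861,000 pixels, which is more than 98% of the image.

### 4.2. Frames

One might try a steeper size penalty, or a weight that changes during the run. The following definition covers both.

An available edge $e$ *dominates* an available edge $e'$ if $g_A(e)>g_A(e')$ and their cluster sizes $x\le y$ and $x'\le y'$ satisfy $x\le x'$ and $y\le y'$. A *monotone greedy rule* adds available edges one at a time and never selects a dominated edge.

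In particular, a rule is monotone if it maximizes $g_A(e)-p(x,y)$ for a symmetric penalty $p$ that is nondecreasing in each argument. The penalty may depend on the image, on $K$, on the step and on random choices. ERS is monotone for every $\lambda\ge0$.

**Theorem 3.** *For every integer $s\ge128$ there is a real-valued image with $n=sK$ on which every monotone greedy rule, stopped at $K$ clusters, returns a superpixel of size at least $s^{3/2}/3000$.*

A thin frame of area about $s$ can enclose about $\sqrt s$ windows, each with the same area as the frame. We choose the intensities so that frames and windows are assembled by repeated doubling. During this assembly the gain and the size penalty favor the same merges, and the result is a perfectly balanced partition. The windows then touch only frames, so the frames must grow. The proof is in Appendix B.

## 5. Upper Bounds

### 5.1. The Greedy Algorithm

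**Theorem 4.** *Run ERS on a rectangular 8-connected grid with arbitrary positive edge weights and any $\lambda>0$. Let $L=\ln(s+T+2)$. Every superpixel has diameter $O(T+sL)$ and size*
$$O\Big(\min\big\{\,T^2+s^2L^2,\;\; T^2L^5+s^{3/2}L^{5/2}\,\big\}\Big).$$

The prices of the selected edges never decrease, so they serve as a clock. We show that a large cluster spreads at most one unit of distance per unit of this clock, apart from an initial step. This bounds the diameter.

Once the clock is well past $T$, a large cluster can absorb a piece only if every neighbor of the piece is nearly as large as the absorbing cluster. Such pieces lie close to older boundaries, and those boundaries have limited area around them. The proof is in Appendix C.

At $\lambda'=1/2$, Theorems 2 and 4 place the worst case between $\Omega(s^2/\log s)$ and $O(s^2\log^2s)$.

### 5.2. Exchanges

An *exchange* deletes one edge of a forest and then adds an available edge.

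**Theorem 5.** *Let $\lambda>0$ and $K\ge2$.*

1. *If no exchange increases $\mathcal F$ at a forest with $K$ clusters, then every cluster has at most $\max(30s,6T)$ pixels. This applies in particular to every optimal forest with $K$ clusters.*
2. *Any forest with $K$ clusters can be brought within this bound by exchanges that increase $\mathcal F$, in time $O(n\log K+K\log^2K)$.*

By (7), the bound is $30s$ when $\lambda'\ge1/5$. Applied after ERS, the procedure keeps the factor $1/2$. It need not keep the segmentations for different $K$ nested. The proof is in Appendix D.

## 6. Conclusion

Up to logarithmic factors, the largest superpixel has worst-case size $s^2$ for ERS at its recommended weight and $s^{3/2}$ for the best monotone greedy rule. With exchanges, the size at the recommended weight is $O(s)$.

These are worst-case statements, and we make no claim about typical photographs. The images of Theorem 3 use real intensities whose range grows with $s$. We leave open whether 8-bit images can force the same bound for every rule, and what the exact logarithmic factors are.

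## A. Proof of Theorem 2

We first determine the order of the merges and then choose the parameters. In Appendices A and B we continue the run until one cluster remains. The output is the state with $K$ clusters.

### A.1. The order of the merges

Form a rectangular array of combs. Add the offsets $0,40,80,120$ to the combs in a $2\times2$ periodic pattern. All intensities are then integers in $[0,140]$, and adjacent pixels in different combs differ by at least 20. Call each spine or tooth a *region*.

**Lemma 1.** *Suppose that $\max(h,\ell)\le T/70$ and $\ell(1+\ln 2h)\le T/28$. Then ERS first makes each region a cluster. After that it only attaches teeth to their own spines, until each comb is a cluster.*

*Proof.* Edges inside a region have weight 1. An edge from a tooth to its own spine has weight $e^{-2}$ if horizontal and $e^{-4}$ if diagonal. All other edges have weight at most $e^{-8}$.

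A pixel has at most five unit edges, so its total weight is at most $5+3e^{-2}<5.5$. By (5), the gains of the three kinds of edge are less than $5.41$, $1.274$ and $0.008$, respectively. In particular $\mu\ge T/5.41$.

Suppose that only unit edges have been selected and that some region is not yet a cluster. That region contains an available edge $uv$, which lies in a triangle $uvz$ of unit edges. The edges $uz$ and $vz$ are not both selected. Hence (4) gives $g_A(uv)\ge m(1,1)>1.386$. By (2), the size term in the price of $uv$ is at most
$$2\max(h,\ell)\ln2<0.02\,T<0.112\,\mu .$$
So $\pi_A(uv)<-1.274\mu$, which is below the price of every non-unit edge. ERS therefore selects another unit edge. This proves the first assertion.

Now suppose that the regions are complete, that every later merge has attached a tooth to its own spine, and that some tooth is unattached. Its two pixels next to the spine lie in a triangle of unit edges. Some edge of this triangle is unselected, so one of these two pixels has an unselected unit edge. The horizontal edge from that pixel to the spine has gain at least $m(e^{-2},1)>0.414$.

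A comb has at most $4h\ell$ pixels. By (1), the size term of this edge is at most
$$2\ell(1+\ln2h)\le T/14<0.406\,\mu .$$
Its price is below $-0.008\mu$, and hence below the price of every edge of the third kind. So ERS again attaches a tooth to its own spine. ∎

### A.2. The choice of parameters

Let $t=s/(2\lambda')$. Then $1000\le t\le s\ln s$, and $t\le T$ by (7). Put
$$h=2\lfloor t/140\rfloor,\qquad \ell=\Big\lfloor\frac{t}{28(1+\ln t)}\Big\rfloor .$$
These values satisfy the hypotheses of Lemma 1. Since $t/(1+\ln t)$ is increasing and $t\le s\ln s$, we also have $\ell\le s/28$. A comb has
$$P=h(2\ell+2)=\Omega\big(s^2/(\lambda'^2\ln s)\big)$$
pixels. Take an $s\times s$ array of combs and let $K=sP$, so that $n=sK$.

There are more than $n/(2\ell+2)\ge K$ regions, so all regions are complete when ERS stops. If all combs are complete, every superpixel has at least $P$ pixels. Otherwise, fewer than $K$ teeth are unattached, and they cover at most $2\ell K\le n/2$ pixels. The clusters containing the spines cover the rest, so one of them has at least $P/2$ pixels. ∎

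For the example in Section 4.1 we have $h=4000$, $\ell=1500$ and $T>480{,}000$. Then $h<T/70$ and $\ell(1+\ln2h)<15{,}000<T/28$. By Lemma 1, the output consists of 49 teeth and one cluster containing everything else.

## B. Proof of Theorem 3

We describe the geometry, assign the intensities, and then follow an arbitrary monotone greedy run.

### B.1. The geometry

Let $r\ge1$ be the largest power of two with $a:=64r^4\le s/2$. Then $a>s/32$. Put $d=4r^2$ and define $q$ by $2^q=d^2$. The image is made of *blocks* of $2\times2$ pixels.

A *cell* has $d$ rows and $d+4$ columns of blocks (Figure 1). Its *wall* consists of the top row and the first three columns, except for the block in row $d$ and column 3. The wall has $4d$ blocks. The other $d^2$ blocks form the *window*.

A *tile* is an $r\times r$ array of cells, and its *frame* is the union of their walls. A frame has $4dr^2=d^2$ blocks. Thus every frame and every window has $4d^2=a$ pixels, and a tile has $P=(r^2+1)a$ pixels.

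The image is an $s\times s$ array of tiles, and $K=sP$. No two windows are adjacent, since every window avoids the top row and the first column of its cell.

Each wall and each window has a path through all of its blocks:

- In a wall, follow the top row from right to left, and then snake down through the first three columns. Since $d$ is even, the last row is entered from the left.
- In a window, follow the bottom row from left to right, and then snake upward.

Order the walls of each frame by a snake path through the cells of its tile. Consecutive walls are adjacent. The numbers $4d$, $d^2$ and $r^2$ are powers of two, so repeatedly halving these sequences gives nested partitions $\mathcal P_0,\dots,\mathcal P_q$ of the image with the following properties:

- $\mathcal P_0$ consists of the blocks.
- $\mathcal P_q$ consists of the frames and windows.
- For $j\ge1$, each part of $\mathcal P_j$ has $2^j$ blocks and is the union of two adjacent parts of $\mathcal P_{j-1}$, called *siblings*.

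### B.2. The intensities

Let $X$ and $Y$ be disjoint adjacent sets of pixels. Adding a constant to the intensities on $Y$ preserves the weights inside $Y$. The largest weight between $X$ and $Y$ depends continuously on this constant. It equals 1 for some constant and tends to 0 as the constant grows. It can therefore be set to any value in $(0,1)$.

Let $\varepsilon=e^{-3}$. Start from the zero image and perform three steps.

1. For $j=1,\dots,q$ in order, and for each part of $\mathcal P_j$, shift one sibling so that the largest weight between the two siblings is $\varepsilon^j$.
2. Shift each window so that the largest weight between it and its own frame is $\varepsilon^{q+1}$.
3. Shift the tiles by distinct multiples of a large constant, so that all weights between tiles are at most $\varepsilon^{q+2}$.

Each shift preserves the weights fixed before it. Edges inside blocks have weight 1. For $0\le j\le q$, edges between different parts of $\mathcal P_j$ have weight at most $\varepsilon^{j+1}$.

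Every pixel has total weight at most $3+5\varepsilon<3.25$. By (5), an edge of weight at most $\varepsilon^{j+1}$ has gain at most
$$2\varepsilon^{j+1}\big(1+\ln3.25+3(j+1)\big)<(0.6+0.3j)\,\varepsilon^j .\tag{8}$$

### B.3. The run

**Blocks.** Suppose that the selected edges form a matching inside the blocks and that some pixel is unmatched. Its block contains another unmatched pixel. The edge between them has cluster sizes $(1,1)$ and gain at least $2m(1,2)>3.8$.

A unit edge with a matched endpoint has gain at most $m(1,2.25)+m(1,1.25)<3.6$. An edge between blocks has gain below $0.6$ by (8). Both kinds are dominated, so the run first selects a perfect matching in every block.

Next, an edge joining the two pairs of a block has the smallest possible cluster sizes and gain at least $2m(1,1)>0.6$. It dominates all edges between blocks. So the run reaches $\mathcal P_0$, with a three-edge path in each block.

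Every pixel now has an unselected unit edge that is no longer available. From here on, (4) and (1) show that an available edge of weight $\varepsilon^j$, with $j\ge1$, has gain at least
$$m(\varepsilon^j,1)\ge3j\,\varepsilon^j>(0.6+0.3j)\,\varepsilon^j.\tag{9}$$

**Doubling.** Let $1\le j\le q$. Suppose that every cluster is a part of $\mathcal P_{j-1}$ or $\mathcal P_j$, and that two siblings in $\mathcal P_{j-1}$ are still separate. They are joined by an edge of weight $\varepsilon^j$, whose cluster sizes are the smallest present. By (8) and (9), it dominates every edge between different parts of $\mathcal P_j$. The next merge therefore joins two siblings in $\mathcal P_{j-1}$. By induction the run reaches $\mathcal P_q$.

**Absorption.** Suppose that every merge since $\mathcal P_q$ has attached a window to its own frame, and that some window is unattached. Consider an edge between two tiles. Since windows are not adjacent, one of its clusters, say $C$, contains a frame. Its other cluster has at least $a$ pixels.

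If the tile of $C$ has an unattached window, choose that window. Otherwise $C$ is a whole tile, and we choose any unattached window. In both cases the chosen window has an edge of weight $\varepsilon^{q+1}$ to the cluster of its own frame, and that cluster has at most $|C|$ pixels. By (8) and (9), this edge dominates the edge between tiles. So the run only attaches windows to their own frames until all tiles are complete.

**Output.** The partition $\mathcal P_q$ has $n/a\ge K$ parts, so it is reached before the run stops. If all tiles are complete, every superpixel has at least $P$ pixels. Otherwise the unattached windows cover at most $Ka\le n/2$ pixels. In both cases some superpixel has size at least
$$\frac P2\ge\frac{a^{3/2}}{16}\ge\frac{(s/32)^{3/2}}{16}>\frac{s^{3/2}}{3000}.\qquad∎$$

## C. Proof of Theorem 4

We first bound the diameters. We then describe the late merges and bound the area that they can add. Let $b$ be the size of the largest superpixel.

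### C.1. Prices and diameters

**Lemma 2.** *The prices of the selected edges form a nondecreasing sequence in $[-T,\,m(s,b)]$.*

*Proof.* Clusters grow and gains do not increase, so the price of an edge cannot fall while it is available. The set of available edges only shrinks. This proves monotonicity, and the lower bound follows from (6).

Before each merge there are more than $K$ clusters, so one has fewer than $s$ pixels. It has a neighbor, which has at most $b$ pixels. An edge between them has price at most $m(s,b)$. ∎

Consider an initial part of the run in which all prices are at most $\tau\ge0$, and put $\Theta=\tau+T$. Each merge in it satisfies $m(x,y)\le\Theta$. By (2), its smaller cluster has at most $\Theta$ pixels. If there is any merge, then $\Theta\ge m(1,1)>1$.

Call a cluster *heavy* if it has more than $\Theta$ pixels. Two heavy clusters never merge. So the heavy clusters in the history of a given heavy cluster form a single *chain*. The first member has at most $2\Theta$ pixels. Each later member arises by absorbing a *piece*, which is a cluster of at most $\Theta$ pixels.

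**Lemma 3.** *At the end of such an initial part, every cluster has diameter at most $10\Theta$.*

*Proof.* This is clear if there has been no merge or if the cluster has at most $6\Theta$ pixels. Otherwise, let $C_0$ be the first member of its chain with at least $5\Theta$ pixels. Then $|C_0|\le6\Theta$. Let $X_1,X_2,\dots$ be the pieces absorbed afterwards, and suppose that $X_j$ is absorbed through the edge $e_j$ at price $p_j$.

The endpoint of $e_j$ outside $X_j$ lies in $C_0$ or in an earlier piece $X_i$. Call that set the *parent* of $X_j$. Suppose that the parent is $X_i$, and let $g$ be the gain of $e_j$ when it is selected.

Just before $X_i$ was absorbed, $e_j$ was available. It joined $X_i$ to a cluster contained in $X_j$, and its gain was at least $g$. Therefore
$$p_i\le m(|X_j|,\Theta)-\mu g,\qquad p_j\ge m(|X_j|,5\Theta)-\mu g .$$
Subtracting, and using (3) and $|X_j|\le\Theta$, gives
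$$p_j-p_i\ \ge\ |X_j|\ln\frac{|X_j|+5\Theta}{|X_j|+\Theta}\ \ge\ |X_j|\ln3\ \ge\ |X_j| .$$

Follow the parents from any piece back to $C_0$. The piece whose parent is $C_0$ has at most $\Theta$ pixels. For the other pieces on the way, the last inequality telescopes, so their total size is at most $\tau+T=\Theta$. Any two pixels of the cluster thus lie in a connected set of at most $6\Theta+2\Theta+2\Theta$ pixels. ∎

From now on let $\Theta=m(s,b)+T>1$, and use this value for heavy clusters and chains. By Lemmas 2 and 3, every superpixel has diameter at most $10\Theta$. It fits in a square of side $10\Theta+1$, so
$$\sqrt b\le 11\Theta\le 11T+11s\big(1+\ln(1+b)\big).$$
Since $1+\ln(1+b)=O(b^{1/4})$, this gives $b^{1/4}=O(s+T)$. Hence
$$\ln b=O(L),\qquad \Theta=O(T+sL),\qquad b=O(T^2+s^2L^2).\tag{10}$$
This proves the diameter bound and the first size bound. For the second we may assume $b>\Theta$, since otherwise it follows from (10).

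### C.2. Cores and holes

Let $J$ be the least positive integer such that
$$2^J>\big(22(J+1)\Theta+1\big)^2.\tag{11}$$
Then $J=O(L)$. Put
$$\tau_1=8JT(1+\ln b),\qquad D=10(\tau_1+T)=O(TL^2).$$
A merge is *early* if its price is at most $\tau_1$, and *late* otherwise. By Lemma 2 the early merges come first. By Lemma 3 every cluster has diameter at most $D$ when they end.

Let $S$ be a heavy superpixel. Take the first moment, at or after the end of the early merges, when the current member of its chain has more than $2\Theta$ pixels. That member is the *core* of $S$. If there is no such moment, the core is $S$ itself. Every core is connected, and it has diameter at most $D$ or size at most $3\Theta$.

The pieces absorbed after the core are called *holes*. Each hole is absorbed in a late merge by a cluster of more than $2\Theta$ pixels.

**Lemma 4.** *Suppose that the cluster $C$ absorbs the hole $X$.*

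1. *Just before this merge, every cluster adjacent to $X$ has at least $(1-\frac1{4J})|C|$ pixels. In particular it is heavy.*
2. *Every pixel outside $X$ and adjacent to $X$ belongs to a core.*

*Proof.* The merge is late, so by (1),
$$\tau_1<m(|X|,|C|)\le|X|(1+\ln b).$$
Thus $|X|>8JT$.

Let $Y$ be a cluster adjacent to $X$ with $|Y|<|C|$. The selected edge has price at least $m(|X|,|C|)-T$. An edge between $X$ and $Y$ has price at most $m(|X|,|Y|)$. By the greedy choice and (3),
$$\ln\frac{|X|+|C|}{|X|+|Y|}\le\frac T{|X|}\le\frac1{8J}.$$
Using $e^{-z}\ge1-z$ and $|X|\le|C|$, we get
$$|Y|\ge|C|-\frac{|X|+|C|}{8J}\ge\Big(1-\frac1{4J}\Big)|C|>\Theta .$$
This proves the first part.

Now let $y\notin X$ be adjacent to $x\in X$. By the first part, $y$ is in a heavy cluster when $X$ is absorbed. If $y$ is not in a core, it lies in a hole $X'$ that was absorbed earlier. The holes $X$ and $X'$ are disjoint. By the first part applied to $X'$, the pixel $x$ was in a heavy cluster at that earlier time. That cluster is contained in $X$, which contradicts $|X|\le\Theta$. ∎

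### C.3. Territories

Let the grid be $n_1\times n_2$, and put $v(\rho)=\min(\rho,n_1)\min(\rho,n_2)$. A ball of integer radius $\rho$ has between $v(\rho+1)$ and $v(2\rho+1)$ pixels.

Let $R$ be the largest positive integer with $v(R)\le\Theta$. It exists because $1<\Theta<n$, and $R\ge\lfloor\sqrt\Theta\rfloor\ge\sqrt\Theta/2$. Every ball of radius $R$ has more than $\Theta$ pixels. Every ball of radius $2R$ has at most $v(5R)\le25\Theta$ pixels.

The *territory* of a heavy superpixel is the set of pixels within distance $R$ of its core.

**Lemma 5.** *Every territory has at most $U=325\,\Theta^{3/2}+(4D+1)^2$ pixels. If a cluster $C$ contained in the superpixel $S$ absorbs a hole, then each pixel of the hole lies in the territory of a superpixel $S'$ that is equal or adjacent to $S$ and satisfies $|S'|\ge|C|-b/(4J)$.*

*Proof.* A core of diameter at most $D$ has its territory inside a ball of radius $2\max(D,R)$. Such a ball has at most $\max\{25\Theta,(4D+1)^2\}$ pixels.

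A connected core of at most $3\Theta$ pixels is covered by a walk of fewer than $6\Theta$ steps. Center a ball of radius $2R$ at every $R$-th pixel of the walk, starting with the first. These balls cover the territory, so it has at most $25\Theta(6\Theta/R+1)\le325\,\Theta^{3/2}$ pixels.

Let $x$ be a pixel of the hole $X$. Since $|X|\le\Theta$, a nearest pixel $y$ outside $X$ is within distance $R$ of $x$. This pixel is adjacent to $X$. Let $S'$ be its superpixel, which is equal or adjacent to $S$. By Lemma 4, $y$ lies in the core of $S'$ and $|S'|\ge|C|-b/(4J)$. ∎

### C.4. The growth argument

Suppose that $b\ge16JU$, and put $\delta=b/(4J)\ge4U$. Fix a superpixel $S_0$ of size $b$. For $0\le j\le J$, let $\mathcal N_j$ be the set of superpixels that have at least $b-2j\delta$ pixels and are within $j$ steps of $S_0$ in the adjacency graph of superpixels. All of them have at least $b/2$ pixels and are heavy.

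Let $j<J$ and $S\in\mathcal N_j$, and put $z=b-(2j+1)\delta>b/2$. The core of $S$ has at most $U<z$ pixels. So the first member of its chain with at least $z$ pixels comes after the core and has fewer than $z+\Theta$ pixels.

The rest of $S$ consists of holes absorbed by clusters of at least $z$ pixels. These holes have total size at least $\delta-\Theta\ge\delta/2$. By Lemma 5, they are covered by the territories of the members of $\mathcal N_{j+1}$.

Different superpixels are disjoint, so
$$|\mathcal N_j|\,\delta/2\le|\mathcal N_{j+1}|\,U .$$
Thus $|\mathcal N_{j+1}|\ge2|\mathcal N_j|$, and $|\mathcal N_J|\ge2^J$.

However, every superpixel has diameter at most $10\Theta$. All members of $\mathcal N_J$ therefore lie in one ball of radius $11(J+1)\Theta$. By (11), that ball has fewer than $2^J$ pixels, a contradiction.

We conclude that $b<16JU$. By (10) and $T^{3/2}\le1+T^2$,
$$b=O\big(L\,(T+sL)^{3/2}+T^2L^5\big)=O\big(s^{3/2}L^{5/2}+T^2L^5\big).\qquad∎$$

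## D. Proof of Theorem 5

We exhibit an improving exchange and then bound the cost of repeating it. Let $\Phi=\sum_C\varphi(|C|)$. On forests with $K$ clusters, $(n/\lambda)\mathcal F$ equals $\mu W\mathcal H-\Phi$ plus a constant.

### D.1. An improving exchange

Suppose that the largest cluster has $b>\max(30s,6T)$ pixels. Its tree has a centroid, which is a vertex whose removal leaves components of at most $b/2$ pixels each [8]. There are at most eight components, so the largest has between $(b-1)/8\ge b/9$ and $b/2$ pixels.

Delete the edge from the centroid to this component. This lowers $\mu W\mathcal H$ by at most $T$. Since the binary entropy is increasing on $[0,1/2]$, it lowers $\Phi$ by at least $m(b/9,8b/9)>b/3$.

The smallest of the resulting $K+1$ clusters has fewer than $s$ pixels. Join it to any adjacent cluster. This does not lower $\mathcal H$. Since $b/s\ge30$, it raises $\Phi$ by at most
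$$m(s,b)\le s\big(1+\ln(1+b/s)\big)\le b/6 .$$
In total, $\Phi$ falls by at least $b/6$, and $(n/\lambda)\mathcal F$ rises by at least $b/6-T>0$. This proves the first part.

### D.2. The running time

Repeat this exchange while the size bound fails. Keep a cluster label at each pixel and store the cluster sizes in a balanced search tree. An exchange at largest size $b$ traverses trees of total size $O(b)$, so it takes $O(b+\log K)$ time.

For $K$ clusters we have $n\ln s\le\Phi\le n\ln n$. Hence the values of $b$ over all exchanges sum to at most $6n\ln K$. Each value exceeds $30s$, so there are at most $(K\ln K)/5$ exchanges. The total time is $O(n\log K+K\log^2K)$. ∎
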